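\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{{\rm e}}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title{The cost of irrevocable memory in cross-situational word learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Eliminative models of word learning with forgetting keep one kind of memory for free: a permanent record of the meanings that have been ruled out. We determine how large this record has to be. We optimize over all learners that combine a perishable trace for each word with permanent bits that can each be set once, assuming Poisson exposures and independently inferred meanings. For one rare word whose meaning is always among those inferred, we find the least number of bits needed to learn it in a given time, with the exact leading constant, in a limit of many meanings and small error. We obtain a second sharp law when the meaning is sometimes missed and its competitors are equally frequent. For a Zipf lexicon of $W$ words with reliable input, competitor frequencies of order $W^{-\alpha}$ in the tail, $W^{\lambda}$ bits per word ($0<\lambda<1$) and a finite mean trace lifetime, the optimal learning time is $W^{\Gamma+o(1)}$ with $\Gamma=\lceil(1-\lambda)/\alpha\rceil$. The counterpart of the elimination threshold, previously a free parameter, is thus fixed by the memory budget. Mutual exclusivity cannot lower it. Whenever $\Gamma\ge2$, a learner that overwrites a single hypothesis for each word is polynomially faster than every learner in this class.
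\end{abstract}

\section{Introduction}

A child who hears a new word can usually think of many things that it might mean. Cross-situational learning resolves this uncertainty by comparing several uses of the word, most simply by discarding the meanings that fail to recur \citep{Siskind1996}. With perfect recall this strategy acquires large lexicons quickly \citep{Blythe2010}, especially if the learner assumes that different words have different meanings \citep{Reisenauer2013}. Its critics doubt that people remember enough. They propose that learners hold one hypothesis for each word and replace it when it fails \citep{Medina2011,Trueswell2013}. Memory limits have since been added to particular models of both kinds \citep[e.g.][]{Soh2021}.

\citet{Holehouse2018} answered the criticism with a learner whose word-meaning associations decay at rate $\kappa$. A meaning is discarded once its association trails the strongest one by a threshold $\Gamma$. For a rare word of frequency $\phi$, they found a learning time that scales roughly as $\kappa^{-1}(\kappa/\phi)^\Gamma$, and concluded that large lexicons can be learnt without hypothesis testing if $\Gamma$ is small. They also identified three open problems. The threshold, on which the conclusion depends very strongly, has no independent interpretation. The eliminations are themselves remembered forever, so the true memory burden of the model has not been compared with that of its rivals. Finally, the intended meaning is assumed to be inferred at every exposure.

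Here we address these problems by counting the permanent memory and optimizing over everything else. We keep their architecture of perishable traces and irrevocable records, but allow the learner to compute anything and to give the records any interpretation. Theorem~\ref{thm:one} gives the asymptotically exact exchange rate between time, forgetting and permanent memory for a rare word with reliable input. The forgetting curve is arbitrary and enters through a single number. Theorem~\ref{thm:noise} does the same for unreliable input with equally frequent competitors. Theorem~\ref{thm:lex} gives the optimal learning time of a Zipf lexicon with reliable input and power-law bounds on the competitor frequencies, to within a logarithmic factor. It shows that the power law found for one particular learner is a limit on the whole architecture, with an exponent set by the size of the permanent store.

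The closest mathematical work concerns finding one biased coordinate among many with limited communication or rewritable memory \citep{Shamir2014,Braverman2016,Braverman2024}, and finding frequent items in a stream with few changes of state \citep{Jayaram2024}. Those results leave constant or logarithmic factors open and involve no forgetting. In our setting a constant factor in memory can change the learning time by a power, which is why we seek exact constants. Our lower bounds use the information-theoretic method of \citet{BarYossef2004}, which \citet{Braverman2013} developed to obtain exact constants for two-party problems. The main additional ingredients are a bound that values each permanent bit by the rarity of the occasion on which it is set, and a sharp bound on the information needed to discard a meaning. Write-once memories were studied by \citet{Rivest1982}. The pooling of candidates in our learners goes back to group testing \citep{Dorfman1943}.

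Section~\ref{sec:mod} defines the class of learners. Sections~\ref{sec:one} and~\ref{sec:noise} treat a single word, with reliable and unreliable input respectively. Section~\ref{sec:lex} turns to whole lexicons, and Section~\ref{sec:disc} discusses the implications and limitations. The longer proofs are in the appendices.

\section{Modeling learning with two memory stores}
\label{sec:mod}

\subsection{Model definition}

Each word $w$ is presented as an independent Poisson process of rate $\phi_w$. At each exposure the learner infers a \emph{context}, which is a subset of the meanings $\{1,\ldots,M\}$. The target meaning is included with probability $\rho$, and each other meaning $m$ with probability $a_{wm}$. All inclusions are independent, and $0<a_{wm}\le a<\rho$ for a constant $a$. We call the input \emph{reliable} if $\rho=1$. The index $w$ is dropped when there is only one word.

A \emph{write-once learner} has two kinds of memory.
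\begin{enumerate}
\item Each word has a \emph{trace} of unlimited capacity, initially blank. It can be read and rewritten only during exposures to that word. It survives a gap of length $s$ between exposures with probability $R(s)$, independently of everything else, and otherwise becomes blank. The \emph{forgetting curve} $R$ is any nonincreasing function that is positive for some $s>0$.
\item The \emph{store} consists of $L$ binary cells, initially $0$. During any exposure the learner may read all the cells and change any of them from $0$ to $1$. They never return to $0$.
\end{enumerate}
At an exposure the learner applies an arbitrary rule to the word, its context, its trace, the store, the current time and fresh random numbers. The rule may depend on all parameters of the problem, including the deadline $t$, but not on the targets. The learner's answer is a function of the store at time $t$. A word therefore counts as learnt only when its meaning would survive the loss of the trace.

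The learner of \citet{Holehouse2018} uses one cell for every word-meaning pair, to record its elimination. Its traces fade gradually, a variant that we treat in Section~\ref{sec:gradual}.

\subsection{Runs and memory cost}

The trace of a word survives each gap independently, with probability
\begin{equation}
\label{p}
p=\int_0^\infty \phi\,\e^{-\phi s}R(s)\,{\rm d}s \;.
\end{equation}
For $R(s)=\e^{-\kappa s}$ this is $\phi/(\phi+\kappa)$. A \emph{run} is a maximal sequence of exposures in $[0,t]$ across which the trace survives. The expected number of exposures in $[0,t]$ that are followed by $k-1$ survivals is
\begin{equation}
n_k=\phi\,t\,p^{k-1} \;,
\end{equation}
so $n_k$ bounds the expected number of runs of length at least $k$.

For a single word, let $L^\star$ be the least $L$ for which some write-once learner is correct at time $t$ with probability at least $1-\epsilon$, whatever the target. We study it in the \emph{rare-word limit}, in which $a$, $\rho$ and an integer $K\ge1$ are fixed and the other parameters vary so that
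\begin{equation}
\label{regime}
\epsilon\to0\;,\qquad n_K\to\infty\;,\qquad n_{K+1}\to0\;,\qquad
\ln\ln(M/\epsilon)=o(\ln n_K) \;.
\end{equation}
Thus $p\to0$, and $K$ is the longest run that the learner can expect to see. For example, take $M\to\infty$ with $\epsilon=1/M$, $p=M^{-\sigma}$ and $\phi t=M^{\tau}$, where $\sigma,\tau>0$. Then (\ref{regime}) holds with $K=\lceil\tau/\sigma\rceil$ unless $\tau/\sigma$ is an integer.

Throughout, $D$ denotes relative entropy in natural units, $d(x\|y)$ is the relative entropy between Bernoulli distributions, and
\begin{equation}
c(q)=-\ln(1-q) \;.
\end{equation}

\section{Permanent memory needed to learn one word}
\label{sec:one}

\subsection{The exchange rate between time and memory}

\begin{theorem}
\label{thm:one}
Let the input be reliable, and put
\begin{equation}
\label{Lambda}
\Lambda=\sum_{m=1}^{M}\ \min_{1\le k\le K}\frac{c(a_m^k)}{\ln n_k} \;.
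\end{equation}
In the rare-word limit, if $\Lambda/\ln M\to\infty$, then $L^\star=(1+o(1))\Lambda$.
\end{theorem}

The condition on $\Lambda$ says only that learning costs more than writing down the answer. To read the formula, think of $c(a_m^k)$ as the information needed to discard meaning $m$ using runs of length $k$. A cell can convey $\ln n_k$ units of information through the choice of the run in which it is set. Longer runs make meanings cheaper to discard, but are rarer and so make cells less valuable. The minimizing $k$, which we call $\Gamma_m$, is the number of exposures that should be remembered together in order to discard $m$.

If all $a_m$ equal $a$, the inequality $\Lambda\le L$ rearranges to
\begin{equation}
\label{tuniform}
t\ \ge\ \min_{1\le\Gamma\le K}\ \frac{1}{\phi\,p^{\Gamma-1}}\,\bigl(1-a^\Gamma\bigr)^{-M/L} \;.
\end{equation}
By the theorem, this is the boundary of learnability, up to a factor $1+o(1)$ in $L$. Under exponential forgetting the first factor is asymptotic to $\kappa^{-1}(\kappa/\phi)^\Gamma$, the dependence found by \citet{Holehouse2018}. The second factor is exponential in $M/L$. It is this factor that forces a learner with a small store to use a large $\Gamma$.

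\subsection{An optimal learner}

The lower bound in Theorem~\ref{thm:one} is proved in Appendix~\ref{app:one}. It is attained by the following \emph{block learner}. The meanings are partitioned into blocks, with one cell for each block. The trace holds the intersection $I$ of the contexts in the current run. The learner marks every block that is disjoint from $I$. If exactly one member of $I$ lies in an unmarked block, its index is written into $\lceil\log_2(M+1)\rceil$ further cells. The target always lies in $I$, so its block is never marked and no other index is ever written.

\begin{proposition}
\label{prop:block}
Let the input be reliable. Suppose that for each block $B$ there is a $k\ge1$ with
\begin{equation}
\label{bk}
\sum_{m\in B}c(a_m^k)\ \le\ b_k:=\ln n_k-\ln\bigl[8k\ln(2M/\epsilon)\bigr] \;.
\end{equation}
Then the block learner is correct at time $t$ with probability at least $1-\epsilon$.
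\end{proposition}

\begin{proof}
Condition (\ref{bk}) implies $\phi t\ge 8k\ln(2M/\epsilon)$. Put $N=\lfloor\phi t/4\rfloor$. There are at least $2N$ exposures by time $t$, except with probability $\e^{-\phi t/8}\le\epsilon/2M$.

Say that $k$ consecutive exposures \emph{clear} $B$ if the trace survives between them and every non-target member of $B$ is absent at least once. This has probability at least $p^{k-1}\e^{-b_k}$. Any $N$ consecutive exposures contain at least $\phi t/8k$ disjoint, and hence independent, groups of $k$. The probability that none of them clears $B$ is at most $\exp(-n_k\e^{-b_k}/8k)=\epsilon/2M$.

The answer is written if the first $N$ exposures clear every other block and the next $N$ clear the block of the target. There are at most $M$ blocks, so a union bound completes the proof.
\end{proof}

To deduce the upper bound in Theorem~\ref{thm:one}, take the meanings with $\Gamma_m=k$, give them weights $c(a_m^k)$, and pack them greedily into blocks of weight at most $b_k$. All but one of these blocks weigh more than $b_k-c(a)$, which is $(1-o(1))\ln n_k$ by (\ref{regime}). The total number of cells is at most $(1+o(1))\Lambda+K+\lceil\log_2(M+1)\rceil=(1+o(1))\Lambda$.

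\subsection{Gradually decaying associations}
\label{sec:gradual}

In the model of \citet{Holehouse2018}, the trace is a vector of association strengths. Each rises by $1$ when its meaning is inferred and otherwise decays at rate $\kappa$. Exact exponential decay destroys no information, so suppose that a strength drops to zero when it falls below a fixed floor $\theta\in(0,1/\e)$. The rule for setting cells remains arbitrary.

\begin{proposition}
\label{prop:gradual}
Theorem~\ref{thm:one} also holds for these learners, with $p=\phi/(\phi+\kappa)$.
\end{proposition}

The proof is in Appendix~\ref{app:gradual}. To leading order, then, simple decaying associations are as good as any other trace with the same lifetime.

\section{Learning from unreliable input}
\label{sec:noise}

When $\rho<1$, no observation refutes a meaning, and evidence has to be accumulated in the store. Let all $a_m$ equal $a$. Write $Q_k$ and $T_k$ for the binomial distributions with $k$ trials and success probabilities $a$ and $\rho$. They describe how often a competitor and the target appear in a run of length $k$. For a distribution $\nu$ on $\{0,\ldots,k\}$ define
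\begin{equation}
\label{eta}
r(\nu)=\sum_{x=0}^k\nu(x)\frac{T_k(x)}{Q_k(x)}\;,\qquad
\psi(r)=r-1-\ln r\;,\qquad
\eta_k=\sup_{\nu\ne Q_k}\frac{\psi(r(\nu))}{D(\nu\|Q_k)} \;.
\end{equation}
The number $\eta_k$ is a form of strong data-processing constant \citep[cf.][]{Braverman2016}. It is positive. It is also finite, because $r(\nu)$ is bounded away from zero and $(r(\nu)-1)^2=O(D(\nu\|Q_k))$ by Pinsker's inequality.

\begin{theorem}
\label{thm:noise}
Let $a_m=a<\rho<1$ for all $m$. Take the rare-word limit with $\ln M$, $\ln(1/\epsilon)$, $\ln n_1$ and $\ln n_K$ all of the same order. Then
\begin{equation}
L^\star=(1+o(1))\,\frac{M\ln(1/\epsilon)}{\max_{1\le k\le K}\eta_k\ln n_k} \;.
\end{equation}
If $\rho\ne\frac12$, the supremum defining $\eta_1$ is attained. Every maximizer has $\nu(1)<a$ when $\rho>\frac12$, and $\nu(1)>a$ when $\rho<\frac12$.
\end{theorem}

The proof is in Appendix~\ref{app:noise}. Comparison with (\ref{Lambda}) shows that any fixed chance of missing the target multiplies the memory cost by a factor of order $\ln(1/\epsilon)$.

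The learner that attains the bound again pools meanings into blocks. For each block it tallies a random sample of the runs in which the appearance counts of its members have empirical distribution $\nu$. The last part of the theorem says what it should tally when no two exposures are remembered together ($K=1$). If the target is inferred more than half the time, it should record occasions on which a block is unusually \emph{absent}, as an eliminative learner would. If the target is inferred less than half the time, it should record occasions on which a block is unusually \emph{present}. The crossover does not depend on $a$.

\section{Large lexicons}
\label{sec:lex}

\subsection{Shared memory and mutual exclusivity}

Now take $W$ words with Zipf frequencies $\phi_w=1/(Zw)$, where $Z=\sum_{w\le W}1/w$. There are $M=W$ meanings, and the lexicon is an unknown bijection from words to meanings. All words share one store. The learner can therefore move resources between words, and can use its permanent knowledge of any word when learning any other. This includes the mutual exclusivity constraint of \citet{Reisenauer2013}.

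Let $t^\star$ be the infimum of the times at which some write-once learner has the whole lexicon correct with probability at least $1-\epsilon$, whatever the bijection. In this section $p$ is the survival probability (\ref{p}) of the rarest word.

\begin{theorem}
\label{thm:lex}
Fix the forgetting curve, $a,\lambda\in(0,1)$ and $\epsilon\in(0,\frac18]$. Let the input be reliable, let $L=\lceil W^{1+\lambda}\rceil$, and let $W\to\infty$.
\begin{enumerate}
\item[(a)] Fix $\alpha>0$. Suppose that all $a_{wm}\ge aW^{-\alpha}$, and that for each $w$ the $j$th largest $a_{wm}$ is at most $aj^{-\alpha}$. Then there are constants $c_1,c_2>0$ such that, for large $W$,
\begin{equation}
\label{stair}
c_1\frac{W\ln W}{p^{\Gamma-1}}\ \le\ t^\star\ \le\ c_2\frac{W\ln^2W}{p^{\Gamma-1}}
\qquad\mbox{where}\qquad
\Gamma=\left\lceil\frac{1-\lambda}{\alpha}\right\rceil \;.
\end{equation}
\item[(b)] If instead all $a_{wm}=a$ and $\int_0^\infty R<\infty$, then $\ln t^\star\sim(1-\lambda)\ln^2W/\ln(1/a)$.
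\end{enumerate}
The upper bounds are attained by learning the words independently. The lower bounds hold even if the learner is told the meanings of the more frequent half of the words. They also hold for rewritable stores of size polynomial in $W$, provided that at most $\lceil W^{1+\lambda}\rceil$ changes of single cells are made on every input.
\end{theorem}

The proof is in Appendix~\ref{app:lex}. If the mean trace lifetime $\int_0^\infty R$ is finite, then $p\sim\phi_W\int_0^\infty R$, and (\ref{stair}) becomes
\begin{equation}
t^\star=W^{\Gamma+o(1)} \;.
\end{equation}
The exponent is a staircase function of the memory budget. For the inverse square root law $a_{wm}=a/\sqrt m$ used by \citet{Holehouse2018}, it equals $1$ when $\lambda\ge\frac12$ and jumps to $2$ when $\lambda<\frac12$. A forgetting curve that decays as $s^{-\zeta}$ with $0<\zeta<1$ gives $p$ of order $\phi_W^\zeta$, which lowers the exponent to $1+\zeta(\Gamma-1)$. In all the cases covered by (a), mutual exclusivity and the sharing of memory together save at most a factor of order $\ln W$.

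\subsection{Comparison with hypothesis testing}

Consider a learner with no traces and $\lceil\log_2W\rceil$ \emph{rewritable} cells for each word. These hold a hypothesis, initially meaning $1$. At each exposure the hypothesis is replaced by the smallest member of the context that is at least as large. This is a variant of the single-hypothesis strategies of \citet{Blythe2010} and \citet{Trueswell2013}, and its analysis is routine.

With reliable input the hypothesis never passes the target. For $m$ below the target, let $G_m$ count the exposures that end with hypothesis $m$. The $G_m$ are independent, with $P(G_m\ge g)=a_{wm}^g$, and the target is reached after $1+\sum_mG_m$ exposures. For $z=a^{-1/2}$,
\begin{equation}
\E z^{G_m}=1+\frac{(z-1)a_{wm}}{1-za_{wm}}\le\e^{O(a_{wm})} \;.
\end{equation}
Put $C=\max_w\sum_m a_{wm}$. By Markov's inequality, $O(C+\ln W)$ exposures suffice for a word, except with probability $\epsilon/2W$. Hence the lexicon is learnt in time $O(ZW(C+\ln W))$.

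This time is at most $W^{2-\min(\alpha,1)+o(1)}$ in case (a). When $\Gamma\ge2$ and the mean trace lifetime is finite, the hypothesis tester is therefore polynomially faster than every write-once learner, although it has only a logarithmic number of cells per word in place of $W^\lambda$. For instance, $\alpha=\frac1{10}$ and $\lambda=\frac12$ give exponents of at most $1.9$ and exactly $5$. In case (b) the hypothesis tester needs time at most $W^{2+o(1)}$, while every write-once learner needs superpolynomial time.

\section{Discussion}
\label{sec:disc}

Our results give the elimination threshold an interpretation. It corresponds to the number of exposures that must be held together before the evidence against competing meanings is compact enough for the permanent store. It need not be supplied as a separate psychological parameter, since the block learner applies no threshold and yet has a learning time with the same power-law form.

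They also qualify the conclusion that a forgetful learner can dispense with hypothesis testing. In the setting of Theorem~\ref{thm:lex}(a), the conclusion holds when $\lambda\ge1-\alpha$, that is, when the number of cells per word is at least of the order of the number of meanings in a context. Below this point, and with a finite mean trace lifetime, no choice of learning rule rescues an irrevocable store. What the theorem shows to be necessary is the ability to overwrite permanent memory, and hypothesis testing is one simple way to use that ability.

Several limitations should be kept in mind. We assumed Poisson exposures and independent contexts, and excluded the rehearsal of one word's trace while another word is heard. The theorems are asymptotic, and do not by themselves settle what is possible for a lexicon of $60{,}000$ words. The exact constants concern a single word. We have not closed the logarithmic gap in (\ref{stair}), nor treated a shared store with unreliable input.

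\appendix

\section{Calculating memory costs: reliable input}
\label{app:one}

\subsection{Information carried by the store}

This subsection applies for any $\rho$. The \emph{timeline} consists of the exposure times and their division into runs, and is independent of the contexts. We condition throughout on the event that no run is longer than $K$, which eventually has probability at least $1-n_{K+1}\ge\frac12$. The error probability is then at most $2\epsilon$, and the expected number of runs of length $k$ is at most $2n_k$.

Let the runs have lengths $k_1,\ldots,k_J$, and let $Y_j$ be the store at the end of run $j$. Let $\F_j$ be generated by the timeline and $Y_1,\ldots,Y_j$. Write $P_m$ for the law of the process when the target is $m$. Write $P_0$ for the law when there is no target, so that every $m$ appears with probability $a_m$.

Each run starts with a blank trace. Given $\F_{j-1}$, therefore, $Y_j$ is a random function of the contexts in run $j$ alone, and this function is the same under all the laws. Let $S_{jm}$ count the appearances of $m$ in run $j$. Under $P_0$, its law given $\F_{j-1}$ is a binomial distribution $Q_{jm}$. Let $\nu_{jm}$ be its law given $\F_j$. The information revealed about it is
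\begin{equation}
i_{jm}=\E_0\bigl[D(\nu_{jm}\|Q_{jm})\mid\F_{j-1}\bigr] \;.
\end{equation}
The likelihood ratio of the contexts in run $j$ under $P_m$ and $P_0$ depends only on $S_{jm}$. By Bayes' rule, the likelihood ratio on $\F_j$ is $\prod_{l\le j}r_{lm}$, where
\begin{equation}
\label{ratio}
r_{jm}=\sum_x\nu_{jm}(x)\frac{T_{k_j}(x)}{Q_{jm}(x)}
\qquad\mbox{and}\qquad \E_0[r_{jm}\mid\F_{j-1}]=1 \;.
\end{equation}

\begin{lemma}
\label{lem:budget}
In the rare-word limit, every write-once learner satisfies
\begin{equation}
\sum_m\E_0\sum_j\frac{i_{jm}}{\ln n_{k_j}}\ \le\ \left(1+\frac{2K}{\ln n_K}\right)L \;.
\end{equation}
\end{lemma}

\begin{proof}
Let $\Delta_j$ be the set of cells changed during run $j$, and let $H_j$ be the entropy of its law given $\F_{j-1}$. The $S_{jm}$ are independent for different $m$. Mutual information is superadditive over independent variables, so $\sum_mi_{jm}\le H_j$.

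Put $n=n_{k_j}$. Comparing the law of $\Delta_j$ with the distribution $n^{-|\Delta|}/(1+1/n)^L$ on sets of cells gives
\begin{equation}
H_j\le\E_0\bigl[|\Delta_j|\mid\F_{j-1}\bigr]\ln n+L/n \;.
\end{equation}
Divide by $\ln n$, sum over $j$ and take expectations. The first terms total at most $L$, because no cell changes twice. The second terms total at most $\sum_{k\le K}2L/\ln n_k$.
\end{proof}

\subsection{Information needed to discard a meaning}

\begin{lemma}
\label{lem:ineq}
If $0<q<1$ and $0\le r\le1/q$, then $d(qr\|q)\ge c(q)\,(r\ln r-r+1)$.
\end{lemma}

\begin{proof}
Let $g(r)$ be the left side minus the right side. Then $g(0)=g(1)=g'(1)=0$, and
\begin{equation}
r\,g''(r)=\frac{q}{1-qr}-c(q) \;.
\end{equation}
This increases with $r$, and is nonnegative at $r=1$ because $c(q)\le q/(1-q)$. So for some $r_0\le1$, $g$ is concave on $[0,r_0]$ and convex on $[r_0,1/q]$. On the second interval $g$ lies above its tangent at $1$, which is zero. On the first it is at least $\min\{g(0),g(r_0)\}=0$.
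\end{proof}

The next lemma says that identifying a target costs at least one unit of divergence, even when the cost is averaged under the law in which that target is absent.

\begin{lemma}
\label{lem:unit}
There is a function $\omega$, with $\omega(\delta)\to0$ as $\delta\to0$, with the following property. If some event $A\in\F_J$ has $P_0(A)\le\delta$ and $P_m(A)\ge1-\delta$, then
\begin{equation}
U_m:=\E_0\sum_ju_{jm}\ge1-\omega(\delta)\;,\qquad\mbox{where}\quad
u_{jm}=\E_0[r_{jm}\ln r_{jm}\mid\F_{j-1}]\ge0 \;.
\end{equation}
\end{lemma}

\begin{proof}
Under $P_0$, the likelihood ratio $V_j=\prod_{l\le j}r_{lm}$ is a martingale of mean $1$, with a finite horizon once the timeline is given. Fix $s\in(0,1)$. Since $r^s=r\,\e^{-(1-s)\ln r}\ge r-(1-s)r\ln r$, we have
\begin{equation}
\E_0[V_j^s\mid\F_{j-1}]\ge V_{j-1}^s(1-u_{jm}) \;.
\end{equation}
Let $\tau$ be the first $j$ with $V_j>1/s$, or $J$ if there is none. Summing up to $\tau$ gives
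\begin{equation}
\E_0V_\tau^s\ge1-s^{-s}U_m \;.
\end{equation}
On the other hand $V_\tau^s\le V_J^s+s^{1-s}V_\tau$, and $\E_0V_\tau=1$. H\"older's inequality, applied on $A$ and on its complement, gives $\E_0V_J^s\le\delta^{1-s}+\delta^s$. Hence
\begin{equation}
U_m\ge s^s\bigl(1-s^{1-s}-\delta^{1-s}-\delta^s\bigr) \;.
\end{equation}
The right side tends to $1$ if we let $\delta\to0$ and then $s\to0$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:one}]
With $\rho=1$ and $q=a_m^{k_j}$, Eq.~(\ref{ratio}) reads $\nu_{jm}(k_j)=q\,r_{jm}$. Data processing gives $D(\nu_{jm}\|Q_{jm})\ge d(qr_{jm}\|q)$, so $i_{jm}\ge c(q)u_{jm}$ by Lemma~\ref{lem:ineq}. Lemma~\ref{lem:budget} now yields
\begin{equation}
(1+o(1))L\ \ge\ \sum_mU_m\min_{k\le K}\frac{c(a_m^k)}{\ln n_k} \;.
\end{equation}
Fix a small $\delta>0$, and let $A_m$ be the event that the answer is $m$. Eventually $P_m(A_m)\ge1-2\epsilon\ge1-\delta$. The $A_m$ are disjoint, so at most $1/\delta$ of them have $P_0(A_m)>\delta$. Applying Lemma~\ref{lem:unit} to all the other meanings gives
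\begin{equation}
(1+o(1))L\ \ge\ (1-\omega(\delta))\left(\Lambda-\frac{c(a)}{\delta\ln n_K}\right) \;.
\end{equation}
Since $\Lambda\to\infty$ and $\delta$ is arbitrary, $L\ge(1-o(1))\Lambda$.
\end{proof}

\subsection{Extension to gradual decay}
\label{app:gradual}

We prove Proposition~\ref{prop:gradual}. For the lower bound, end a run at each gap longer than $\kappa^{-1}\ln(K/\theta)$. A gap is shorter than this with probability $O(p)$. For $k\le K+1$, the expected number of runs of length at least $k$ is therefore $O(n_k)$. If no run is longer than $K$, then by induction all strengths stay at most $K$ and every run starts with all strengths zero. The argument above applies, with another constant in place of $2K$ in Lemma~\ref{lem:budget}.

For the upper bound, run the block learner with $I$ equal to the set of meanings of greatest strength. The dynamics preserve order, so the target always lies in $I$. Divide each half of $[0,t]$ into $\lfloor\kappa t/2\rfloor$ slots of length $1/\kappa$. If $m$ is absent at an exposure, the target then leads it by at least $1$. The strength of the target stays at least $1/\e>\theta$ until the slot ends, so $m$ remains outside $I$ until then.

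A slot contains at least $k$ exposures with probability at least $\e^{-\phi/\kappa}(\phi/\kappa)^k/k!$. Moreover $\phi/\kappa\to0$ and $\kappa t(\phi/\kappa)^k\ge n_k$. A block of weight at most $b$ thus fails to be cleared in a given half with probability at most $\exp(-\Omega(n_k\e^{-b}))$. The proof of Proposition~\ref{prop:block} goes through with $b_k$ reduced by a constant, which does not affect the leading order.

\section{Calculating memory costs: unreliable input}
\label{app:noise}

\subsection{Lower bound}

We keep the notation and conditioning of Appendix~\ref{app:one}, and restrict the laws to $\F_J$. By (\ref{ratio}) and (\ref{eta}),
\begin{equation}
D(P_0\|P_m)=\E_0\sum_j\psi(r_{jm})\le\E_0\sum_j\eta_{k_j}i_{jm} \;.
\end{equation}
Data processing gives $D(P_0\|P_m)\ge(1-P_0(A_m))\ln(1/2\epsilon)-\ln2$. We sum over $m$ and use Lemma~\ref{lem:budget} to obtain
\begin{equation}
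(M-1)\ln(1/2\epsilon)-M\ln2\ \le\ (1+o(1))\,L\max_{k\le K}\eta_k\ln n_k \;,
\end{equation}
which is the lower bound in Theorem~\ref{thm:noise}.

\subsection{Upper bound}

Fix $k\le K$ and a small $\delta>0$. Choose $\nu\ne Q_k$ with rational entries such that $r=r(\nu)$ and $D=D(\nu\|Q_k)$ satisfy $\psi(r)/D\ge(1-\delta)\eta_k$. In particular $r\neq1$. Let $b$ be the largest multiple of the common denominator of $\nu$ with $bD\le(1-\delta)\ln n_k$. Divide the meanings into blocks of size $b$, leaving fewer than $b$ over. The learner screens the blocks until time $t/2$, and then examines the remaining meanings individually.

\paragraph{Trials.}
A \emph{trial} is an exposure before $t/2$ that is the $k$th of its run. There are $(1+o(1))n_k/2$ trials, except with probability $o(\epsilon)$. To see this, note that the number of exposures before $t/2$ lies between $(1\pm n_k^{-1/4})n_1/2$, except with probability $\exp(-\Omega(\sqrt{n_k}))$. For $l>k$, the event that exposure $l$ is the $k$th of its run has probability $(1-p)p^{k-1}$ and depends only on the preceding $k$ gaps. These events are independent within each residue class of $l$ modulo $k$. Chernoff's bound, applied to each class at both ends of the range, gives the claim with failure probability $\exp(-\Omega(\sqrt{n_k}))=o(\epsilon)$.

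\paragraph{Screening.}
At a trial, a block \emph{fires} if the appearance counts of its members in that run so far have empirical distribution $\nu$. For a block without the target this has some probability $f$. The standard estimate for types \citep[Chapter 11]{Cover2006} gives $f\ge(b+1)^{-k-1}\e^{-bD}$, so $fn_k\ge n_k^{\delta-o(1)}$. Given that such a block fires, the count of each member has law $\nu$, by symmetry. Changing measure, the block containing the target fires with probability exactly $rf$.

Put
\begin{equation}
\mu=\frac{(1+\delta)\ln(1/\epsilon)}{\psi(r)} \;.
\end{equation}
Each firing is added to the tally of its block independently with probability $2\mu/(fn_k)$, which is eventually less than $1$. Given a timeline with $(1+o(1))n_k/2$ trials, the tallies are independent binomial variables. The mean is $(1+o(1))r\mu$ for the block of the target and $(1+o(1))\mu$ for the others.

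By continuity we can choose $\xi\in(0,\delta)$ such that $r\notin[1-\xi,1+\xi]$ and
\begin{equation}
r-x+x\ln(x/r)>\frac{\psi(r)}{1+\delta}\qquad\mbox{for all }x\in[1-\xi,1+\xi] \;.
\end{equation}
A block is discarded if its tally lies between $(1-\xi)\mu$ and $(1+\xi)\mu$. This can be decided from a unary counter of $\lfloor(1+\xi)\mu\rfloor+1$ cells that stops when full. The tail beyond $y$ of a binomial variable with mean $\bar y$ has probability at most $\exp[-(\bar y-y+y\ln(y/\bar y))]$. So the block of the target is discarded with probability $o(\epsilon)$. Each other block is kept with probability at most $\epsilon^{2\gamma}$, for some constant $\gamma>0$.

Let $j=\lceil M\epsilon^\gamma\rceil+\lceil2/\gamma\rceil$. The probability that $j$ or more blocks without the target are kept is at most
\begin{equation}
(\e M\epsilon^{2\gamma}/j)^j\le(\e\,\epsilon^\gamma)^{2/\gamma}=o(\epsilon) \;.
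\end{equation}
Except with probability $o(\epsilon)$, then, the kept and left-over meanings number at most $(j+1)b$ and include the target. Their list can be read from the counters.

\paragraph{Identification.}
The learner next counts $N=\lceil4(\rho-a)^{-2}\ln(M/\epsilon)\rceil$ exposures in unary. At each of them it records, in fresh cells, which listed meanings are present. Its answer is the one present most often. These exposures arrive by time $t$ except with probability $o(\epsilon)$. By Hoeffding's inequality, a wrong meaning is chosen with probability at most $M\e^{-N(\rho-a)^2/2}=o(\epsilon)$.

This stage uses $O(jbN)=o(M)$ cells, because $b$ and $N$ are both of the order of $\ln(1/\epsilon)$, and so of $\ln M$. Screening uses at most
\begin{equation}
\frac Mb\bigl((1+\xi)\mu+1\bigr)\le(1+o(1))\frac{(1+\delta)^2}{(1-\delta)^2}\,\frac{M\ln(1/\epsilon)}{\eta_k\ln n_k}
\end{equation}
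cells, and the right side is of order $M$. Since $k\le K$ and $\delta$ were arbitrary, the upper bound follows.

\subsection{Negative and positive evidence}

For $k=1$, write $x=\nu(1)$, so that $r=\rho x/a+(1-\rho)(1-x)/(1-a)$. The functions $g_1(x)=\psi(r)$ and $g_2(x)=d(x\|a)$ vanish at $x=a$, as do their first derivatives. By Taylor's formula with integral remainder, $g_1(x)/g_2(x)$ is a weighted average of $g_1''/g_2''$ over the interval between $a$ and $x$. It extends continuously to all of $[0,1]$. With $y=x/(1-x)$,
\begin{equation}
\frac{g_1''}{g_2''}\ \propto\ \frac{x(1-x)}{r^2}
=\left(\frac\rho a\sqrt y+\frac{1-\rho}{1-a}\frac1{\sqrt y}\right)^{-2} \;.
\end{equation}
This increases strictly up to $y=\frac{a}{1-a}\frac{1-\rho}{\rho}$ and then decreases strictly. If $\rho>\frac12$, the peak lies at some $x<a$. In that case $g_1/g_2$ is below its value at $a$ for all $x>a$, and above it for $x$ slightly less than $a$. Its maximum is therefore attained, and only at points $x<a$. If $\rho<\frac12$, the two sides are exchanged. This completes the proof of Theorem~\ref{thm:noise}.

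\section{Calculating learning times: large lexicons}
\label{app:lex}

\subsection{A bound for shared stores}

Runs of different words overlap in time and can interact through the store. We handle this with a known inequality. Let $h^2(P,Q)=1-\sum_x\sqrt{P(x)Q(x)}$ be the squared Hellinger distance. Recall that $h$ is a metric, that $h^2\le D/2$, and that total variation distance is at most $\sqrt2\,h$.

\begin{lemma}[{\citealp{Jayram2009}; see \citealp[Lemma 2]{Braverman2016}}]
\label{lem:jayram}
Suppose that finitely many players each hold one bit and private random numbers, and communicate by writing on a common blackboard. Let $\Pi_x$ be the law of the transcript on input $x$. Let $\mathbf 0$ and $\mathbf 1$ be the constant inputs, and $e_j$ the input in which only player $j$ holds $1$. Then
$h^2(\Pi_{\mathbf 0},\Pi_{\mathbf 1})\le C_0\sum_jh^2(\Pi_{\mathbf 0},\Pi_{e_j})$
for an absolute constant $C_0$.
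\end{lemma}

As in \citet{Reisenauer2013}, the ambiguity that mutual exclusivity cannot resolve is the exchange of two meanings. We show that each possible exchange has to be paid for separately.

\begin{proposition}
\label{prop:shared}
In the setting of Section~\ref{sec:lex}, let the input be reliable, let $W\ge8$, and let all $a_{wm}\ge a_{\min}$. Let $K\ge0$ be an integer with $\phi_Wt\,(2p)^K\le\frac1{16}$. Suppose that a learner has $L$ cells, possibly rewritable, and makes at most $F$ changes of single cells on every input. If it learns every lexicon by time $t$ with probability at least $\frac78$, then $K\ge1$ and
\begin{equation}
\label{shared}
F\ln(4tL+1)\ \ge\ \frac{W^2a_{\min}^K}{1024\,C_0} \;.
\end{equation}
This holds even if the meanings of the words $w\le W/2$ are given.
\end{proposition}

\begin{proof}
Call a word \emph{rare} if $w>W/2$. Its frequency is at most $2\phi_W$. Its survival probability is at most $2p$, since (\ref{p}) divided by $\phi$ is nonincreasing in $\phi$. So it has a run longer than $K$ with probability at most $\frac18$. By Markov's inequality, each of the following has probability at least $\frac34$: at least half the rare words have no such run; and there are at most $4t$ exposures in all.

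Fix the meanings of the other words, and let the lexicon $\pi$ be uniformly random subject to this. There is a timeline with both properties on which the error probability, averaged over $\pi$, is at most $\frac14$. Fix this timeline. Let $\mathcal G$ be the set of rare words with no run longer than $K$, so that $|\mathcal G|\ge W/4$.

Let $Y$ be the entire history of the store, and $P_\pi$ its law under the lexicon $\pi$. A history is specified by at most $F$ pairs of an exposure and a cell. Its entropy therefore satisfies $H_\pi(Y)\le F\ln(4tL+1)$.

Take distinct $w,w'\in\mathcal G$, and let $\pi'$ be $\pi$ with their meanings exchanged. Let $P_\pi^{ww'}$ be the law of $Y$ when both $\pi(w)$ and $\pi(w')$ are present at every exposure to either word, all else being as under $\pi$. Then $P_\pi^{ww'}=P_{\pi'}^{ww'}$. The total variation distance between $P_\pi$ and $P_{\pi'}$ is at least one minus the sum of the two error probabilities, so its average over $\pi$ is at least $\frac12$. Since $\pi'$ is also uniform, the triangle inequality gives
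\begin{equation}
\label{pairlow}
\tfrac18\le\E_\pi h^2(P_\pi,P_{\pi'})\le4\,\E_\pi h^2(P_\pi,P_\pi^{ww'}) \;,
\end{equation}
where $\E_\pi$ denotes the average over $\pi$. If $K=0$, neither word is ever heard and the right side vanishes. Hence $K\ge1$.

Now fix $\pi$, and regard each run as a player. The player draws the contexts of the run, keeps its trace privately, and announces the store after each of its exposures. For a run $j$ of $w$ or $w'$, let $E_j$ be the event that the meaning of the other word is present throughout the run. Its probability is at least $a_{\min}^K$. On input $0$ the player draws its contexts as under $\pi$, and on input $1$ it conditions them on $E_j$. Runs of other words ignore their inputs. Then $\Pi_{\mathbf 0}=P_\pi$ and $\Pi_{\mathbf 1}=P_\pi^{ww'}$, so Lemma~\ref{lem:jayram} gives
\begin{equation}
h^2(P_\pi,P_\pi^{ww'})\le\frac{C_0}2\sum_jD\bigl(P_\pi(\cdot\mid E_j)\,\|\,P_\pi\bigr)
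\le\frac{C_0}{2a_{\min}^K}\sum_jI_\pi(Y;\mathbf 1_{E_j}) \;.
\end{equation}
Here the sums are over the runs of $w$ and $w'$, and $I_\pi$ is mutual information under $\pi$.

Sum this over all unordered pairs in $\mathcal G$. Each indicator that occurs concerns a different combination of a run and a non-target meaning. The indicators are thus independent under $\pi$, and their mutual informations with $Y$ total at most $H_\pi(Y)$. There are at least $W^2/64$ pairs. Averaging over $\pi$ and using (\ref{pairlow}) gives (\ref{shared}).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lex}}

Since $R$ is fixed, $p$ is at least a constant times $\phi_W$. Since $R$ is nonincreasing, every word has survival probability at least $p$. Also $1/\phi_W=ZW\sim W\ln W$.

For the lower bound in (a), take $K=\Gamma-1$ and suppose that $t\le ZW(2p)^{-K}/16$. Then $t$ is polynomially bounded in $W$, so the left side of (\ref{shared}) is $O(W^{1+\lambda}\ln W)$. The right side is of order $W^{2-K\alpha}$, and $K\alpha<1-\lambda$. For large $W$, Proposition~\ref{prop:shared} shows that learning by time $t$ is impossible.

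For the upper bound, give each word its own block learner with $k=\Gamma$. By convexity, $c(q)\le q\,c(a)/a$ for $q\le a$. Since $\Gamma\alpha\ge1-\lambda$,
\begin{equation}
\sum_mc(a_{wm}^\Gamma)\le c(a)\sum_{j=1}^Wj^{\lambda-1}\le\frac{c(a)W^\lambda}{\lambda} \;.
\end{equation}
Greedy packing into blocks of weight at most $b=c(a)(1+2/\lambda)$ gives at most $W^\lambda/2+1$ blocks. With the cells for the answer, each word needs fewer than $W^\lambda$ cells when $W$ is large. Proposition~\ref{prop:block}, with error $\epsilon/W$ for each word, shows that
\begin{equation}
\label{tupper}
t=8\Gamma\e^{b}\,ZWp^{1-\Gamma}\ln(2W^2/\epsilon)
\end{equation}
suffices. This proves (a).

In (b) we have $\ln(1/p)\sim\ln W$. Fix a small $\delta>0$, take $K=\lfloor(1-\lambda-\delta)\ln W/\ln(1/a)\rfloor$, and again suppose that $t\le ZW(2p)^{-K}/16$. The left side of (\ref{shared}) is $O(W^{1+\lambda}\ln^2W)$, while the right side is at least a constant times $W^{1+\lambda+\delta}$. Hence $\ln t^\star\ge(1-o(1))K\ln W$.

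Conversely, with $\Gamma=\lceil(1-\lambda)\ln W/\ln(1/a)\rceil$ the total weight for each word is $Wc(a^\Gamma)=O(W^\lambda)$. So (\ref{tupper}) suffices for a suitable constant $b$, and $\ln t^\star\le(1+o(1))\Gamma\ln W$. Letting $\delta\to0$ proves (b). \qed

\end{document}
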